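\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}
\def\E{\mathbb E}\def\C{\mathbb C}\def\R{\mathbb R}
\def\sT{\mathsf T}\def\sd{\mathsf d}\def\pp{\mathsf p}\def\qq{\mathsf q}
\def\cL{\mathcal L}\def\cC{\mathcal C}\def\cR{\mathcal R}
\def\CN{\mathsf{CN}}\def\one{\mathbf 1}
\def\<{\langle}\def\>{\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Fundamental Limits of Weak Recovery\\ for Arbitrary Incoherent Sensing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We observe $n$ noisy intensities $y_i=|\<x,a_i\>|^2+\sigma w_i$ of a uniformly random signal $x\in\C^d$, and we ask when some estimator is positively correlated with $x$. For small noise, the threshold is known to be $n=d$ for Gaussian sensing matrices and $n=2d$ for Haar matrices. Both impossibility proofs average over the matrix, and they do not apply to the structured or deterministic matrices used in practice.

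We prove that these two thresholds are instances of one law, valid for \emph{every} sequence of sensing matrices with unit rows, bounded operator norm and vanishing coherence. The law depends on a single number $\beta$, which equals $\sum_{j\neq i}|\<a_i,a_j\>|^2$ when this sum is the same for all $i$. If $\beta\le1$, weak recovery is impossible at every noise level $\sigma>0$. One cannot even find a subspace of dimension $o(d)$ that contains a positive fraction of the energy of $x$. If $\beta>1+\sigma^2$, a spectral method finds such a subspace, and $o(d)$ further random measurements yield weak recovery. In particular, all incoherent tight frames have threshold $n=2d$, and the noisy intensities of a random vector and of its Fourier transform do not allow any positively correlated estimate.

The impossibility proof uses no randomness of the matrix. We write the signal, up to a small error, as the Gaussian divergence of vector fields that leave the measurements unchanged. These fields are built by a message passing recursion, whose convergence reduces to one explicit scalar inequality.
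\end{abstract}

\section{Introduction}

Phase retrieval is the problem of estimating a signal $x\in\C^d$ from the intensities
\begin{equation}\label{eq:model}
y_i=|\<x,a_i\>|^2+\sigma w_i,\qquad i\in\{1,\dots,n\},
\end{equation}
where the sensing vectors $a_i\in\C^d$ are known and the $w_i$ are independent standard normal variables. We let $n,d\to\infty$ with $n/d\to\delta$. An estimator $\hat x(y)$ achieves \emph{weak recovery} if
\begin{equation}\label{eq:weak}
\liminf_{n\to\infty}\E\bigg\{\frac{|\<\hat x(y),x\>|}{\|\hat x(y)\|_2\|x\|_2}\bigg\}>0.
\end{equation}
Such an estimate is the usual starting point of iterative reconstruction algorithms.

Mondelli and Montanari \cite{MM19} showed that, for Gaussian sensing vectors and vanishing noise, weak recovery becomes possible at $\delta=1$, and that a spectral method attains this threshold. They also ran their method on coded diffraction patterns, which are Fourier transforms of masked copies of the signal \cite{CLS15}. It succeeded with three masks and failed with two, although the Gaussian theory predicts success at $\delta=2$. For Haar matrices the threshold was later found to be $\delta=2$ \cite{DBMM20,DMM20}. Thus the threshold depends on the sensing matrix. Determining it for structured matrices is listed as an open problem in \cite[Section 6]{Phasebook}.

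The difficulty lies in the impossibility part. The existing proofs integrate over a sensing matrix that contains of the order of $d^2$ independent random variables. A coded diffraction matrix contains $O(d)$ of them, and the matrix formed by the identity and the Fourier transform contains none. We show that no randomness is needed. In its simplest form, our result is the following.

\begin{theorem*}
Let $x$ be uniform on the complex sphere of radius $\sqrt d$. Let $a_1,\dots,a_n$ be deterministic unit vectors with $\|\sum_ia_ia_i^*\|_{\rm op}=O(1)$ and $\max_{i\ne j}|\<a_i,a_j\>|\to0$. Suppose that $\sum_{j\ne i}|\<a_i,a_j\>|^2\to\beta$ uniformly in $i$, and fix $\sigma>0$. Then,
\begin{itemize}
\item For $\beta\le1$, no estimator satisfies \eqref{eq:weak}. Furthermore, every subspace of dimension $o(d)$ computed from $y$ is asymptotically orthogonal to $x$.
\item For $\beta>1+\sigma^2$, a spectral method returns a subspace of dimension $o(d)$ that contains a positive fraction of the energy of $x$. With $o(d)$ additional Gaussian measurements, it returns an estimator satisfying \eqref{eq:weak}.
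\end{itemize}
\end{theorem*}

Gaussian vectors have $\beta=\delta$, and tight frames have $\beta=\delta-1$. This accounts for both known thresholds. The formal statements in Section \ref{sec:main} do not require the sums $\sum_{j\neq i}|\<a_i,a_j\>|^2$ to be equal.

The first part is our main contribution. It holds against all estimators, whatever their running time. It includes the critical value $\beta=1$, which is the value for any two incoherent orthonormal bases. Hence, for a uniformly random signal, no method can succeed with two random masks. The same conclusion holds in the discrete version of Pauli's problem \cite{Cor06}, where a wave function is to be estimated from its position and momentum densities.

Let us state the limits of the result. At a fixed noise level, we do not decide the window $1<\beta\le1+\sigma^2$, which closes as $\sigma\to0$. The first part is false for $\sigma=0$, and the second part cannot give a single correlated vector for all matrices without the additional measurements (see Remark \ref{rmk:limits}).

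The idea behind the lower bound is as follows. Consider a vector field on the Gaussian space of $(x,w)$ along which all the $y_i$ are constant. By integration by parts, its Gaussian divergence is orthogonal to every function of $y$. It therefore suffices to approximate $x$ by such divergences, while controlling the size of the fields. We build the fields recursively. The approximation error after $t$ steps is described by a vector $\kappa^t\in\R^n$ that obeys
\[
\kappa_i^{t+1}=\sum_{j\ne i}|\<a_i,a_j\>|^2\,\Gamma(\kappa_j^t),
\]
for an explicit function $\Gamma$. We prove that $\Gamma(\kappa)<\kappa$ for all $\kappa>0$, so the error decays when $\beta\le1$.

Section \ref{sec:main} contains the model and the main results. Section \ref{sec:words} collects the estimates on matrix products that replace averaging over the sensing matrix. We prove the lower bound in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. Section \ref{sec:amp} discusses the relation with message passing, and the corollaries are proved in Appendix \ref{app:cor}.

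\subsection{Related Work}

For Gaussian matrices, the spectral threshold was computed in \cite{LL20,MM19}, and \cite{MM19} proved the matching lower bound by the second moment method. Dudeja, Ma and Maleki \cite{DMM20} extended that argument to Haar matrices, for $\delta<2$ and any $\sigma>0$. This is the closest earlier result. The matching spectral methods were predicted in \cite{MDX21} and analyzed in \cite{DBMM20}. The Bayes error for i.i.d.\ matrices is given in \cite{BKM19}. For rotationally invariant matrices, \cite{MLKZ20} derives a replica formula, proves it when the matrix has a Gaussian factor, and predicts the algorithmic threshold of weak recovery. See also \cite{MKLZ22,ZJVM26} for the corresponding algorithms. We are not aware of an earlier sharp information-theoretic lower bound for a deterministic sensing matrix.

Specific \emph{algorithms} are known to behave in the same way on many structured and random matrices \cite{DB22,DLS23,WZF24,GJKP26}. These results do not bound general estimators. They also typically require the entries of all powers of the relevant matrix to be controlled at the scale $n^{-1/2+o(1)}$, while we only assume that the coherence vanishes. The iteration in our upper bound is a weighted form of the linearized message passing of \cite{MDX21,DB22}, and Lemma \ref{lem:words} is related to the asymptotic freeness results of \cite{AF14}.

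Several ideas in the lower bound have precedents. Bounding an estimation error by integration by parts is the method of the van Trees inequality \cite{GL95}. On sparse graphs, one bounds all estimators by running belief propagation from revealed boundary values \cite{MNS15}. Dual certificates are used against low-degree polynomials in \cite{SW25}, and are built from message passing in \cite{FJSW26}. Nonlinearities with centered derivatives come from orthogonal and vector approximate message passing \cite{MP17,RSF19}. Our Gaussian tools are those of \cite{Cha09,NP12}.

\section{Main Results}\label{sec:main}

\subsection{Notation and System Model}

We write $\bar M$, $M^\sT$ and $M^*$ for the conjugate, the transpose and the conjugate transpose of a matrix $M$, and $M\circ N$ for the entrywise product. Products of vectors, functions of vectors and inequalities between vectors are understood entrywise. The all-ones vector is $\one$.

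Let $A\in\C^{n\times d}$ be the deterministic matrix with rows $a_i^*$. We take $x\sim\CN(0,I_d)$ and set $z=Ax$, so that $y=|z|^2+\sigma w$. The noise level $\sigma>0$ is fixed. The uniform prior on the sphere is covered by Corollaries \ref{cor:lower} and \ref{cor:upper}. Define
\[
K=AA^*,\qquad V=K-I_n,\qquad B=V\circ\bar V.
\]
We assume throughout that, for a constant $\Lambda$,
\begin{enumerate}[({A}1)]
\item $n/d\to\delta\in(0,\infty)$, $\|a_i\|_2=1$ for all $i$, and $\|K\|_{\rm op}\le\Lambda$;
\item $\frac1n\sum_{i\ne j}|\<a_i,a_j\>|^4\to0$.
\end{enumerate}
Thus $B_{ij}=|\<a_i,a_j\>|^2$ for $i\ne j$ and $B_{ii}=0$. The row sums of $B$ equal $(K^2)_{ii}-1\le\Lambda$, so $B$ has norm at most $\Lambda$ on every $\ell_p$. In particular, (A2) holds whenever $\max_{i\neq j}|\<a_i,a_j\>|\to0$.

The threshold is governed by the largest Rayleigh quotient of $B$ over delocalized vectors. For $\eta\in(0,1]$, let
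\[
\beta_n(\eta)=\max\bigg\{\frac{v^\sT Bv}{\|v\|_2^2}:\ v\in[0,1]^n,\ \|v\|_2^2\ge\eta n\bigg\},
\]
and set
\begin{equation}\label{eq:beta}
\beta_+=\sup_{\eta}\,\limsup_{n\to\infty}\beta_n(\eta),\qquad \beta_-=\sup_{\eta}\,\liminf_{n\to\infty}\beta_n(\eta).
\end{equation}
One can always arrange $\beta_+=\beta_-$ by passing to a subsequence. If the row sums of $B$ converge uniformly to $\beta$, then $\beta_+=\beta_-=\beta$.

Our performance metric is the energy of the signal that can be captured in a small subspace:
\[
\cR_n(\epsilon)=\sup_{P}\ \frac1d\,\E\big\{\|P(y)\,x\|_2^2\big\}.
\]
The supremum is over all measurable maps from $y$ to orthogonal projectors of rank at most $\epsilon d$. These maps may depend on $A$ and $\sigma$. Without measurements, the best value is $\epsilon+o(1)$.

\subsection{Information-Theoretic Lower Bound}

The following theorem is proved in Section \ref{sec:lower}.

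\begin{theorem}[Information-Theoretic Lower Bound for Incoherent Matrices]\label{th:lower}
Assume (A1), (A2) and $\beta_+\le1$. Then, for every $\sigma>0$,
\[
\lim_{\epsilon\to0}\limsup_{n\to\infty}\cR_n(\epsilon)=0.
\]
\end{theorem}

\begin{corollary}[Impossibility of Weak Recovery]\label{cor:lower}
Theorem \ref{th:lower} also holds when $x$ is uniform on the complex sphere of radius $\sqrt d$. Under its hypotheses, no estimator satisfies \eqref{eq:weak} for either prior, and for the uniform prior
\[
\lim_{n\to\infty}\frac1{d^2}\,\E\Big\{\big\|xx^*-\E\{xx^*\mid y\}\big\|_F^2\Big\}=1.
\]
\end{corollary}

\subsection{Upper Bound via Spectral Method}

Suppose that $\beta_->1+\sigma^2$, and fix $b\in(1+\sigma^2,\beta_-)$. Let $\psi$ solve the linear program of maximizing $\one^\sT B\psi$ subject to $\psi\in[0,1]^n$ and $B\psi\ge b\psi$. Set
\[
h=B\psi,\qquad \lambda_j=b\psi_j/h_j\in[0,1],\qquad T_j=\lambda_j(y_j-1),
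\]
with $\lambda_j=0$ if $h_j=0$. For an integer $t$, define
\begin{equation}\label{eq:Phi}
\Phi_t=A^*\big(V\diag(T)\big)^t\diag(h)\,A.
\end{equation}
If all row sums of $B$ are equal, then $\Phi_t$ is proportional to $A^*(V\diag(y-\one))^tA$. The following theorem is proved in Section \ref{sec:upper}.

\begin{theorem}[Spectral Upper Bound for Incoherent Matrices]\label{th:upper}
Assume (A1), (A2) and $\beta_->1+\sigma^2$. There are constants $c,C>0$ such that the following holds for every $\epsilon\in(0,1)$. Let $t=\lceil C\log(2/\epsilon)\rceil$, and let $P$ project onto the top $\lfloor\epsilon d\rfloor$ left singular vectors of $\Phi_t$. Then,
\[
\liminf_{n\to\infty}\frac1d\,\E\big\{\|Px\|_2^2\big\}\ge c.
\]
\end{theorem}

\begin{corollary}[Weak Recovery above the Threshold]\label{cor:upper}
Theorem \ref{th:upper} also holds for the uniform prior. Under its hypotheses, there is $c'>0$ with the following property. For any $\epsilon'>0$, suppose that we observe $\lceil\epsilon'd\rceil$ further measurements of the form \eqref{eq:model}, with independent $\CN(0,I_d/d)$ sensing vectors. Then a spectral estimator makes the left-hand side of \eqref{eq:weak} at least $c'$.
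\end{corollary}

As $c$ and $c'$ do not depend on $\epsilon$ and $\epsilon'$, both parameters can be sent to $0$ slowly with $n$. Appending $o(d)$ Gaussian rows changes neither (A2) nor $\beta_+$, so these rows do not help when $\beta_+\le1$.

\subsection{Examples}

\begin{corollary}[Tight Frames]\label{cor:tight}
Under (A1) and (A2), we always have $\beta_-\ge\delta-1$. If $A^*A=(n/d)I_d$, then $\beta_+=\beta_-=\delta-1$. In this case, Theorem \ref{th:lower} applies for $\delta\le2$, and Theorem \ref{th:upper} applies for $\delta>2+\sigma^2$.
\end{corollary}

This covers every union of a fixed number of mutually incoherent orthonormal bases. One example is the standard basis together with the Fourier basis, where the coherence is $d^{-1/2}$. Another is the coded diffraction model of \cite[Section 7.2]{MM19}, whose coherence vanishes almost surely by Hoeffding's inequality. Deterministic unimodular masks are covered whenever the resulting bases are incoherent.

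\begin{remark}[Random Matrices]
The theorems apply conditionally on a random $A$. If the row norms converge uniformly to $1$, we normalize the rows, and we add noise to compare with a model in which all noise levels are equal. Matrices with i.i.d.\ centered sub-Gaussian entries have $\beta_\pm=\delta$. Next, let $A$ be unitarily invariant, with the eigenvalues of $A^*A$ bounded and with limiting moments $m_1>0$ and $m_2$. Then $\beta_\pm=\delta m_2/m_1^2-1$. Hence the value $\delta=2m_1^2/m_2$, predicted in \cite{MLKZ20} as the algorithmic threshold, is the information-theoretic threshold for vanishing noise, in the sense of Theorems \ref{th:lower} and \ref{th:upper}.
\end{remark}

\begin{remark}[Role of the Hypotheses]\label{rmk:limits}
A generic frame with $n=2d$ vectors determines almost every signal, up to a global phase, from noiseless intensities \cite{BCE06}. A very small generic perturbation of two incoherent bases has $\beta_\pm=1$, so Theorem \ref{th:lower} fails at $\sigma=0$. If $A$ is block diagonal with a growing number of equal blocks, the relative phases of the blocks of $x$ are independent of $y$. Then \eqref{eq:weak} fails for every value of $\beta_\pm$, which is why Theorem \ref{th:upper} returns a subspace. Finally, Theorem \ref{th:upper} needs (A2): three copies of one orthonormal basis have $\beta_\pm=2$ and reveal no phases.
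\end{remark}

\section{Products of Incoherent and Diagonal Matrices}\label{sec:words}

Let $\omega\sim\CN(0,I_n)$ be an independent vector, used only in Section \ref{sec:upper}. Let $\xi$ be the real standard Gaussian vector that collects $w$ and the real and imaginary parts of $\sqrt2x$ and $\sqrt2\omega$. Except for the projectors $P$, all random variables below are smooth functions of $\xi$ with derivatives of polynomial growth. For such functions, we use the Poincar\'e inequality in $L^p$ \cite{Pis86} and the covariance identity \cite{Cha09}:
\begin{align}
\E|F-\E F|^p&\le C_p\,\E\|\nabla F\|_2^p,\label{eq:poinc}\\
\E\{FG\}-\E F\,\E G&=\int_0^1\E\big\{\nabla F(\xi_r)\,\nabla G(\xi)^\sT\big\}\,{\rm d}r.\label{eq:cov}
\end{align}
Here gradients are row vectors, and $\xi_r=r\xi+\sqrt{1-r^2}\,\xi'$ for an independent copy $\xi'$ of $\xi$.

All objects are sequences indexed by $n$. The number of terms in a ``finite sum'', and the number of factors in a product, never depend on $n$.

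\subsection{Tame, Flat and Stable Objects}

For a random matrix $M$ with both dimensions $O(n)$, let
\[
\|M\|_{(p)}=\Big(\frac1n\E\tr(M^*M)^{p/2}\Big)^{1/p}.
\]
We call $M$ \emph{tame} if $\|M\|_{(p)}=O(1)$ for every $p\ge1$, and \emph{negligible} if $\|M\|_{(p)}\to0$ for every $p\ge1$. By interpolation, a tame matrix is negligible as soon as one of these norms tends to $0$. A vector $v$ is tame or negligible if $\diag(v)$ is. We write $v\approx v'$, or $v_j\approx v_j'$, when the vector $v-v'$ is negligible. Thus $\approx$ is always a statement on average over $j$. A \emph{bounded} matrix is a deterministic $n\times n$ matrix with operator norm $O(1)$.

We have
\begin{equation}\label{eq:holder}
\max\big(\|MN\|_{(p)},\ \|M\circ N\|_{(p)}\big)\le\|M\|_{(2p)}\|N\|_{(2p)}.
\end{equation}
For $MN$ this is H\"older's inequality. For $M\circ N$ it holds because the singular values of $M\circ N$ are weakly majorized by the products of the ordered singular values of $M$ and $N$ \cite[Theorem 5.5.4]{HJ91}. Hence both kinds of products of tame matrices are tame, and they are negligible if one factor is negligible. In particular, the diagonal of a tame matrix is tame. Taking expectations preserves both properties.

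A tame $n\times n$ matrix $M$ is \emph{flat} if $\E\sum_{i,j}|M_{ij}|^4=o(n)$. Assumption (A2) says that $V$ is flat. Negligible matrices are flat. Flatness is preserved by finite sums, transposition, conjugation and multiplication by tame diagonal matrices. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:flat}
M\text{ flat and }N\text{ tame}\quad\Longrightarrow\quad M\circ N\text{ negligible}.
\end{equation}
In particular, the diagonal of a flat matrix is negligible.

A random vector $v\in\C^n$, or the matrix $\diag(v)$, is \emph{stable} if $v$ and its Jacobian matrix $\nabla v$ are tame. It is \emph{centered} if it is stable and $\E v\approx0$. The vectors $z$, $w$ and $\omega$ are centered. Finally, smooth functions $(\varphi_j)_{j\le n}$ of a fixed number of variables are \emph{admissible} if each of their derivatives, including that of order $0$, is bounded by a polynomial that does not depend on $j$ and $n$.

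Let $M$ be a product of bounded matrices and stable diagonal matrices. Each factor $\diag(v)$ of the second kind defines a \emph{splitting} $M=M_-\diag(v)M_+$, and
\begin{equation}\label{eq:split}
\nabla M_{ij}=\sum_{\text{splittings}}\ \sum_{m=1}^n(M_-)_{im}(M_+)_{mj}\nabla v_m.
\end{equation}

\begin{lemma}[Operations on Stable Vectors]\label{lem:stable}
The following vectors are stable:
\begin{enumerate}[(a)]
\item the result of applying admissible functions entrywise to stable vectors;
\item $Wv$, where $W$ is bounded, $v$ is stable and $\E v=0$;
\item the diagonal of a product of bounded matrices and stable diagonal matrices.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the chain rule and \eqref{eq:holder}. In part (b), the Jacobian $J=W\nabla v$ is tame. By \eqref{eq:poinc}, $\E|(Wv)_i|^{2p}\le C_{2p}\E\{(JJ^*)_{ii}^p\}$, and the diagonal of $JJ^*$ is tame. In part (c), the diagonal is tame, and by \eqref{eq:split} its Jacobian is
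\begin{equation}\label{eq:diagjac}
\sum_{\text{splittings}}(M_-\circ M_+^\sT)\,\nabla v,
\end{equation}
which is tame as well.
\end{proof}

\subsection{Chains and Words}

A \emph{chain} is a product $V_0D_1V_1\cdots D_kV_k$ with $k\ge0$, where each $V_i$ is $V$ or $\bar V$ and each $D_i$ is a centered diagonal matrix. Since $V^\sT=\bar V$, transposes and conjugates of chains are chains. A \emph{word} is either a chain or a product $LDW$, where $L$ is a chain, $D$ is a centered diagonal matrix and $W$ is bounded. The \emph{length} of a word is its number of centered factors. These factors may depend on each other in any way.

\begin{lemma}[Words]\label{lem:words}
Let $M$ be a word, $L$ and $L'$ chains, $D$ a centered diagonal matrix and $D'$ a stable diagonal matrix. Then,
\begin{enumerate}[(a)]
\item $M$ is flat;
\item $\E\{DMD'\}$ is negligible;
\item $(LD'L')_{jj}\approx\E\{(LD'L')_{jj}\}$.
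\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) by induction on the length. Words of length $0$ are flat by (A2). Assume that all words of length at most $k$ are flat.

We first prove (b) for $M$ of length $k$. Write $D=\diag(v')$. By \eqref{eq:cov} and \eqref{eq:split},
\[
\E\{DMD'\}=\E\{D\}\,\E\{MD'\}+\sum\int_0^1\E\Big\{\Big(M_-\circ\big(\nabla v'(\xi_r)\nabla v^\sT\big)\Big)M_+\Big\}\,{\rm d}r,
\]
where the sum is over the splittings of $MD'$. The first term is negligible because $D$ is centered. In each splitting, $M_-$ is a word of length at most $k$, hence it is flat. The matrix $\nabla v'(\xi_r)\nabla v^\sT$ is tame, uniformly in $r$. By \eqref{eq:flat}, the second term is negligible too.

We now prove (a) for $M$ of length $k+1$. Write $M=V_0D_1M'$, where $M'$ is a bounded matrix or a word of length $k$. In both cases $\E M=V_0\E\{D_1M'\}$ is negligible. By \eqref{eq:poinc}, it remains to show that $\E\sum_{i,j}\|\nabla M_{ij}\|_2^4=o(n)$. Fix a splitting of $M$. Let $e^{ij}$ be the row vector with entries $(M_-)_{im}(M_+)_{mj}$, and let $H=\nabla v\,\nabla v^*$. Then,
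\[
\|e^{ij}\nabla v\|_2^4\le F_{ij}G_{ij},\qquad\text{where}\qquad F_{ij}=\|e^{ij}\|_2^2,\quad G_{ij}=e^{ij}H^2(e^{ij})^*.
\]
Here $F=(M_-\circ\bar M_-)(M_+\circ\bar M_+)$ is negligible, because $M_-$ is a chain of length at most $k$. Furthermore, $G_{ij}\ge0$ and
\[
\sum_jG_{ij}=\Big(M_-\big(H^2\circ(M_+M_+^*)\big)M_-^*\Big)_{ii}.
\]
The right-hand side is the diagonal of a tame matrix, so $\E\sum_{i,j}G_{ij}^2=O(n)$. By the Cauchy--Schwarz inequality, $\E\sum_{i,j}F_{ij}G_{ij}=o(n)$. This completes the induction.

For (c), note that in each splitting of $LD'L'$ at least one of $M_-$ and $M_+$ is a chain. Hence the Jacobian \eqref{eq:diagjac} is negligible, and the claim follows from \eqref{eq:poinc} with $p=2$.
\end{proof}

\subsection{Vector Fields}

A \emph{vector field} $X$ is a combination of the partial derivatives in $\xi$, with complex coefficients that may depend on $\xi$. Its Gaussian divergence $\dv X$ is defined by
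\[
\E\{XF\}=\E\{F\dv X\}\qquad\text{for all }F.
\]
It has mean zero, and $\dv(uX)=u\dv X-Xu$. The conjugate field $\bar X$ satisfies $\dv\bar X=\overline{\dv X}$. For a column $X=(X_j)$ of vector fields and a vector $v$, we denote by $X[v]$ the matrix whose $(l,j)$ entry is $X_jv_l$. Then $(NX)[v]=X[v]N^\sT$ for any matrix $N$.

In terms of Wirtinger derivatives, the three \emph{basic} columns of vector fields are
\[
\partial_j=\sum_k\bar A_{jk}\frac{\partial}{\partial x_k},\qquad \bar\partial_j=\sum_kA_{jk}\frac{\partial}{\partial\bar x_k},\qquad \partial^w_j=\frac{\partial}{\partial w_j}.
\]
Their divergences are $\bar z_j$, $z_j$ and $w_j$, respectively. We have $\partial[z]=K$, $\bar\partial[\bar z]=\bar K$ and $\partial[\bar z]=\bar\partial[z]=0$.

\begin{lemma}[Variance after Multiplication by $V$]\label{lem:var}
Let $g$ be stable with $\E g=0$. Suppose that $g\approx\tilde g$, where $\tilde g_j=\sum_\sd\dv(\chi^\sd_j\sd_j)$, the sum runs over some of the basic columns $\sd$, and the vectors $\chi^\sd$ are stable. Suppose also that, for each of these columns, $\sd[\bar g]$ is a finite sum of tame diagonal matrices and of matrices $DM$, with $D$ a centered diagonal matrix and $M$ a word. Then,
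\[
\E|Vg|^2\approx B\,\E|g|^2.
\]
\end{lemma}

\begin{proof}
By definition of the divergence, $\E\{\bar g\tilde g^\sT\}=\sum_\sd\E\{\sd[\bar g]\diag(\chi^\sd)\}$. By Lemma \ref{lem:words}(b), this is a diagonal matrix plus a negligible one. The nuclear norm of $\E\{\bar g(g-\tilde g)^\sT\}$ is at most $\E\{\|g\|_2\|g-\tilde g\|_2\}=o(n)$. Hence $\Sigma=\E\{gg^*\}$ is within $o(n)$ of a diagonal matrix in nuclear norm. Taking the diagonal is a contraction for this norm, so $\Sigma$ is within $o(n)$ of its own diagonal. Consequently,
\[
\sum_i\Big|(V\Sigma V)_{ii}-\sum_jB_{ij}\Sigma_{jj}\Big|=o(n).
\]
Both vectors in the statement are tame, the first one by Lemma \ref{lem:stable}(b). The claim follows.
\end{proof}

\section{Proof of Theorem \ref{th:lower}: Information-Theoretic Lower Bound}\label{sec:lower}

We first construct the nonlinearity of the recursion. We then build the vector fields, and we finally use them to bound an arbitrary projector.

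\subsection{A Scalar Construction}

In this subsection $z$ and $\zeta$ are complex scalars. For $\kappa\ge0$, let $\E_\kappa$ denote the expectation over independent $z\sim\CN(0,1)$ and $\zeta\sim\CN(0,\kappa)$. Define the operator
\begin{equation}\label{eq:L}
\cL_\kappa u=(z\bar\zeta-\bar z\zeta)u+(z\partial_z-\bar z\partial_{\bar z})u-\kappa(z\partial_\zeta-\bar z\partial_{\bar\zeta})u.
\end{equation}
It is the Stein operator for rotating $z$ while keeping $\kappa z+\zeta$ fixed. Write $r=|z|^2$ and $\tau=\kappa r$, and set
\[
\pp=36+25\tau+12\tau^2,\qquad\qq=36+61\tau+46\tau^2+24\tau^3,\qquad m=\E_\kappa\{r\pp/\qq\}.
\]
Finally, define
\begin{equation}\label{eq:uf}
u_\kappa=\frac{z}{m\qq}\Big(\pp-(18+8\tau)z\bar\zeta+6z^2\bar\zeta^2\Big),\qquad f_\kappa=z-\zeta-\cL_\kappa u_\kappa,\qquad\Gamma(\kappa)=\E_\kappa|f_\kappa|^2.
\end{equation}

\begin{lemma}[Scalar Contraction]\label{lem:scalar}
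The functions \eqref{eq:uf} have the following properties.
\begin{enumerate}[(a)]
\item They are polynomials in $(\zeta,\bar\zeta)$, and they are admissible when $\kappa$ ranges over a bounded set. Furthermore, $f_\kappa(e^{i\theta}z,e^{i\theta}\zeta)=e^{i\theta}f_\kappa(z,\zeta)$.
\item $\E_\kappa\{\bar zu_\kappa\}=1$ and $\E_\kappa\{zu_\kappa\}=0$.
\item For every fixed $\zeta$, $f_\kappa(z,\zeta)$ has mean zero over $z$. The derivatives of $f_\kappa$ in $z,\bar z,\zeta,\bar\zeta$ have mean zero under $\E_\kappa$.
\item $\Gamma$ is continuous, $\Gamma(0)=0$, and $\Gamma(\kappa)<\kappa$ for all $\kappa>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\cL_\kappa$ commutes with multiplication by functions of $r$, and
\[
\cL_\kappa(z^{k+1}\bar\zeta^k)=(k+1)z^{k+1}\bar\zeta^k+z^{k+2}\bar\zeta^{k+1}-rz^k\big(\zeta\bar\zeta^k-k\kappa\bar\zeta^{k-1}\big).
\]
Applying this for $k=0,1,2$ and writing $\ell=\cL_\kappa u_\kappa$, we obtain
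\begin{equation}\label{eq:seven}
\begin{split}
m\qq\,\ell={}&\pp z-\pp r\zeta+(9\tau+12\tau^2)z^2\bar\zeta-8\tau z^3\bar\zeta^2+(18+8\tau)rz(|\zeta|^2-\kappa)\\
&+6z^4\bar\zeta^3-6rz^2\bar\zeta(|\zeta|^2-2\kappa).
\end{split}
\end{equation}
Part (a) follows, because $\qq\ge36$ and $m$ is positive and continuous in $\kappa$.

The averages of $u_\kappa$ and of $\ell$ over $\zeta$ both equal $\pp z/(m\qq)$. This gives (b), as well as $\E_\kappa\{\bar z\ell\}=1$ and $\E_\kappa\{z\ell\}=0$. Gaussian integration by parts then shows that $\partial_zf_\kappa$ and $\partial_{\bar z}f_\kappa$ have mean zero. Only the second term of \eqref{eq:seven} survives an average over the phase of $z$. Hence the mean of $\ell$ over $z$ is $-\zeta$, and that of $f_\kappa$ is $0$. Differentiating this identity in $\zeta$ and $\bar\zeta$ completes (c).

For fixed $z$, the seven terms of \eqref{eq:seven} are multiples of distinct complex Hermite polynomials in $\zeta$. They are orthogonal, and the one with leading monomial $\zeta^a\bar\zeta^{a'}$ has squared norm $a!\,a'!\,\kappa^{a+a'}$. Therefore,
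\[
\E_\kappa\big\{|m\qq\,\ell|^2\mid z\big\}=r\Big(\pp^2(1+\tau)+\tau(9\tau+12\tau^2)^2+128\tau^4+\tau^2(18+8\tau)^2+288\tau^3\Big)=r\pp\qq.
\]
For the last equality, note that the last four terms in the bracket add up to
\[
\tau^2(324+657\tau+408\tau^2+144\tau^3)=\pp\,(9\tau^2+12\tau^3),
\]
and that $\qq=\pp(1+\tau)+9\tau^2+12\tau^3$. Thus $\E_\kappa|\ell|^2=1/m$. Since $\E_\kappa\{(\bar z-\bar\zeta)\ell\}=1+\kappa$, we get
\[
\Gamma(\kappa)=\frac1m-1-\kappa.
\]
This function is continuous and vanishes at $0$. It remains to show that, for $\kappa>0$,
\[
m>\frac1{1+2\kappa}=\E_\kappa\Big\{r\,\frac{1-e^{-2\tau}}{2\tau}\Big\},
\]
where the equality holds because $r$ is a standard exponential variable. It suffices to prove that $\pp/\qq>(1-e^{-2\tau})/(2\tau)$ for every $\tau>0$. As $\qq-2\tau\pp=36-11\tau-4\tau^2$, this is equivalent to
\begin{equation}\label{eq:key}
(36-11\tau-4\tau^2)\,e^{2\tau}<36+61\tau+46\tau^2+24\tau^3.
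\end{equation}
For $\tau\ge2$ the left-hand side is negative. Its $k$-th Taylor coefficient is $\frac{2^k}{k!}\big(36-\frac{11}2k-k(k-1)\big)$. These coefficients equal $36,61,46,18,\frac43$ for $k=0,\dots,4$, and they are negative for $k\ge5$. Since $\frac43\tau^4<6\tau^3$ for $0<\tau<2$, the inequality \eqref{eq:key} follows.
\end{proof}

\subsection{Vector Fields that Preserve the Measurements}

From now on $z=Ax$ is again a vector. Let $s=zw/\sigma$, and define columns of $d$ and $n$ vector fields by
\[
Z=\frac{\partial}{\partial\bar x}-\frac1\sigma A^*\diag(z)\,\partial^w,\qquad X^0=AZ=\bar\partial-\frac1\sigma K\diag(z)\,\partial^w.
\]
We have $Z_ky_l=z_l\bar A_{lk}-\bar A_{lk}z_l=0$. Furthermore,
\begin{equation}\label{eq:div0}
\dv Z=x-A^*s,\qquad\dv X^0=z-s-Vs.
\end{equation}
Starting from $\kappa^0=B\one/\sigma^2$ and $\zeta^0=Vs$, define for $t\ge0$
\begin{equation}\label{eq:rec}
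\begin{gathered}
u^t_j=u_{\kappa_j^t}(z_j,\zeta^t_j),\qquad f^t_j=f_{\kappa_j^t}(z_j,\zeta^t_j),\qquad Y^t_j=(\bar z_ju^t_j-1)X^t_j-z_ju^t_j\bar X^t_j,\\
\kappa^{t+1}=B\,\Gamma(\kappa^t),\qquad\zeta^{t+1}=Vf^t,\qquad X^{t+1}=X^0+VY^t.
\end{gathered}
\end{equation}
All these vector fields are combinations of the $Z_k$ and the $\bar Z_k$. As $y$ is real, they all annihilate $y$ \emph{exactly}.

For fixed $t$, the deterministic vector $\kappa^t$ has uniformly bounded entries. The substitution $x\to e^{i\theta}x$ multiplies $s$, $\zeta^t$ and $f^t$ by $e^{i\theta}$. Hence these vectors have mean zero, and they are stable by Lemma \ref{lem:stable} and induction on $t$.

\begin{lemma}[Divergence of the Fields]\label{lem:fields}
For every fixed $t\ge0$,
\begin{equation}\label{eq:divY}
\dv Y^t\approx s-f^t,\qquad\E|f^t|^2\approx\Gamma(\kappa^t).
\end{equation}
\end{lemma}

\begin{proof}
Let $\cC$ be the set of finite sums of matrices $LD$, where $L$ is a chain and $D$ is a centered diagonal matrix. We prove the following four statements by induction on $t$, and we obtain \eqref{eq:divY} along the way.
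\begin{enumerate}[({H}1)]
\item $\partial[\zeta^t]=M_1K$, $\ \bar\partial[\zeta^t]=M_2\bar K$ and $\partial^w[\zeta^t]=M_3$, with $M_1,M_2,M_3\in\cC$.
\item $X^t=(I+N_1)X^0+N_2\bar X^0$, with $N_1,N_2\in\cC$.
\item $\dv X^t$ is stable and $\dv X^t\approx z-s-\zeta^t$.
\item $\E|\zeta^t|^2\approx\kappa^t$.
\end{enumerate}
For $t=0$, take $M_1=V\diag(w)/\sigma$, $M_3=V\diag(z)/\sigma$ and $M_2=N_1=N_2=0$. Statement (H3) is \eqref{eq:div0}, and (H4) holds because $\E\{ss^*\}=I/\sigma^2$.

Assume (H1)--(H4) at time $t$, and drop the superscript $t$. By conjugation, $\bar\zeta$ also satisfies (H1). We proceed in four steps.

\paragraph*{First step: $\zeta_j$ is almost independent of $(z_j,w_j)$.}
For a basic column $\sd$, the matrices $\sd[\zeta]$ and $\sd[\bar\zeta]$ are finite sums of words. By Lemma \ref{lem:words}(a),
\begin{equation}\label{eq:self}
\sd_j\zeta_j\approx0,\qquad\sd_j\bar\zeta_j\approx0.
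\end{equation}
Let $\varphi_j(z,w,\zeta)$ be admissible functions of scalar arguments. Suppose that, for every fixed $\zeta$, they have mean zero over independent standard Gaussian $z\in\C$ and $w\in\R$. Then there are admissible functions $\chi_j',\chi_j'',\chi_j'''$ such that
\[
\varphi_j=(\bar z-\partial_z)\chi'_j+(z-\partial_{\bar z})\chi''_j+(w-\partial_w)\chi'''_j.
\]
Indeed, in standard real coordinates $\gamma\in\R^3$ for $(z,w)$, the Ornstein--Uhlenbeck formula gives $\varphi=\sum_a(\gamma_a-\partial_a)\chi_a$ with $\chi_a=\int_0^1\E_{\gamma'}\{(\partial_a\varphi)(r\gamma+\sqrt{1-r^2}\gamma',\zeta)\}\,{\rm d}r$.

Evaluate these functions at $(z_j,w_j,\zeta_j)$. By the chain rule, $K_{jj}=1$ and \eqref{eq:self},
\begin{equation}\label{eq:stein}
\varphi_j\approx\dv\big(\chi'_j\partial_j+\chi''_j\bar\partial_j+\chi'''_j\partial^w_j\big),\qquad\text{and hence}\qquad\E\varphi_j\approx0.
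\end{equation}

\paragraph*{Second step: the action of $X_j$ on the $j$-th coordinates.}
We claim that the following four vectors are stable and satisfy
\begin{equation}\label{eq:action}
X_j\bar z_j\approx1,\qquad X_jz_j\approx0,\qquad X_j\bar\zeta_j\approx-\kappa_j,\qquad X_j\zeta_j\approx0.
\end{equation}
By (H2), for any vector $v$,
\begin{equation}\label{eq:Xv}
X[v]=X^0[v](I+N_1^\sT)+\bar X^0[v]N_2^\sT,
\end{equation}
where $N_1^\sT$ and $N_2^\sT$ are finite sums of matrices $DL$. Thus $X[\bar z]=(I+\bar V)(I+N_1^\sT)$ is the identity plus a flat matrix, and $X[z]=(I+V)N_2^\sT$ is flat. This gives the first two relations.

By (H1),
\[
X^0[\zeta]=\big(M_2-M_3\diag(z)/\sigma\big)(I+\bar V),\qquad\bar X^0[\zeta]=\big(M_1-M_3\diag(\bar z)/\sigma\big)(I+V).
\]
Substitute these into \eqref{eq:Xv}, expand, and merge adjacent diagonal factors. Each resulting term has the form $LD'$ or $LD'L'$, where $L$ and $L'$ are chains and $D'$ is a stable diagonal matrix. The same is true for $X[\bar\zeta]$. By parts (a) and (c) of Lemma \ref{lem:words}, the vectors $X_j\zeta_j$ and $X_j\bar\zeta_j$ differ from their means by negligible vectors. These means are
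\[
\E\{X_j\bar\zeta_j\}=\E\{\bar\zeta_j\dv X_j\}\overset{\rm(a)}\approx\E\{\bar\zeta_j(z_j-s_j)\}-\E|\zeta_j|^2\overset{\rm(b)}\approx-\kappa_j,
\]
where (a) uses (H3), and (b) uses \eqref{eq:stein} and (H4). In the same way, $\E\{X_j\zeta_j\}\approx-\E\{\zeta_j^2\}$, which vanishes by phase symmetry. Stability follows from Lemma \ref{lem:stable}(c).

\paragraph*{Third step: $\zeta_j$ has Gaussian moments.}
Apply the identity $\E\{X_jF\}=\E\{F\dv X_j\}$ to $F=\zeta_j^{k-1}\bar\zeta_j^k$. By \eqref{eq:action}, (H3) and \eqref{eq:stein},
\[
k\kappa_j\,\E|\zeta_j|^{2k-2}\approx\E|\zeta_j|^{2k}.
\]
Hence $\E|\zeta_j|^{2k}\approx k!\,\kappa_j^k$. All the other mixed moments vanish by phase symmetry. Combining this with \eqref{eq:stein}, we obtain
\[
\E\{\varphi_j(z_j,\zeta_j)\}\approx\E_{\kappa_j}\{\varphi_j\}
\]
for all admissible functions that are polynomials of bounded degree in $(\zeta,\bar\zeta)$. This proves the second relation in \eqref{eq:divY}. By Lemma \ref{lem:scalar}, it also shows that the vectors $\bar zu-\one$ and $zu$ are centered, and so are the four first derivatives of $f_{\kappa_j}$ evaluated at $(z_j,\zeta_j)$.

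\paragraph*{Fourth step: conclusion of the induction.}
By \eqref{eq:rec},
\[
\dv Y_j=u_j\big(\bar z_j\dv X_j-z_j\overline{\dv X_j}\big)+\bar X_j(z_ju_j)-X_j(\bar z_ju_j)-\dv X_j.
\]
By the chain rule, (H3) and the second step, this vector is stable. By \eqref{eq:action}, the field $X_j$ acts on admissible functions of $(z_j,\zeta_j)$ as $\partial_{\bar z}-\kappa_j\partial_{\bar\zeta}$, up to a negligible error. Similarly, $\bar X_j$ acts as $\partial_z-\kappa_j\partial_\zeta$. We now use (H3), the fact that $\bar z_j(z_j-s_j)$ is real, and the definition \eqref{eq:L}. This gives
\[
\dv Y_j\approx(\cL_{\kappa_j}u_{\kappa_j})(z_j,\zeta_j)-(z_j-s_j-\zeta_j)=s_j-f_j,
\]
which completes the proof of \eqref{eq:divY} at time $t$.

It remains to check (H1)--(H4) at time $t+1$. For a basic column $\sd$, the chain rule gives
\begin{equation}\label{eq:chain}
\sd[f]=D_1\sd[z]+D_2\sd[\bar z]+D_3\sd[\zeta]+D_4\sd[\bar\zeta],
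\end{equation}
where $D_1,\dots,D_4$ are centered by the third step. The same form holds for $\sd[\bar f]$. For centered $D$ we have $VD\in\cC$ and $VD\,\cC\subseteq\cC$. Hence \eqref{eq:chain} gives (H1), and the centering of $\bar zu-\one$ and $zu$ gives (H2).

Next, by \eqref{eq:div0},
\[
\dv X^{t+1}=z-s-\zeta^{t+1}+V(\dv Y-s+f).
\]
The vector in parentheses is stable, negligible and has mean zero. Its image under $V$ is stable by Lemma \ref{lem:stable}(b), and it has expected squared norm $o(n)$. Hence the image is negligible, and (H3) follows.

Finally, $f$ satisfies the hypotheses of Lemma \ref{lem:var}. The representation as a divergence comes from Lemma \ref{lem:scalar}(c) and \eqref{eq:stein}. The form of $\sd[\bar f]$ comes from \eqref{eq:chain} and $K=I+V$. Therefore $\E|\zeta^{t+1}|^2\approx B\,\E|f|^2\approx B\,\Gamma(\kappa^t)$, which is (H4).
\end{proof}

\subsection{Conclusion of the Proof}

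The hypothesis $\beta_+\le1$ enters only through the next lemma.

\begin{lemma}[Decay of the Recursion]\label{lem:decay}
If $\beta_+\le1$, then
\[
\lim_{t_0\to\infty}\limsup_{n\to\infty}\frac1{t_0}\sum_{t<t_0}\frac1n\sum_j\kappa^t_j=0.
\]
\end{lemma}

\begin{proof}
Let $Q(v)=v^\sT Bv$. For $v\in[-1,1]^n$ and $\eta\in(0,1]$, we have
\[
|Q(v)|\le Q(|v|)\le\beta_n(\eta)\|v\|_2^2+\Lambda\eta n.
\]
Hence $|Q(v)|\le\|v\|_2^2+o(n)$ for every sequence of vectors with uniformly bounded entries. For such vectors,
\[
4\|Bv\|_2^2=Q(v+Bv)-Q(v-Bv)\le2\|v\|_2^2+2\|Bv\|_2^2+o(n),
\]
so $\|Bv\|_2^2\le\|v\|_2^2+o(n)$. Let $\Delta(\kappa)=\kappa^2-\Gamma(\kappa)^2\ge0$. We obtain $\|\kappa^0\|_2^2\le n\sigma^{-4}+o(n)$ and
\[
\|\kappa^{t+1}\|_2^2\le\|\kappa^t\|_2^2-\sum_j\Delta(\kappa_j^t)+o(n).
\]
Thus each $\|\kappa^t\|_2^2$, and also $\sum_{t<t_0}\sum_j\Delta(\kappa^t_j)$, is at most $n\sigma^{-4}+o(n)$.

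By Lemma \ref{lem:scalar}(d), $\Delta$ is bounded away from $0$ on $[\eta,1/\eta]$. Hence $\kappa\le\eta+\eta\kappa^2+C_\eta\Delta(\kappa)$ for all $\kappa\ge0$. The limit superior in the statement is therefore at most $\eta+\eta\sigma^{-4}+C_\eta\sigma^{-4}/t_0$. We let $t_0\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Fix $t$, and set $\tilde Z=Z+A^*Y^t$ and $v=x-A^*f^t$. By \eqref{eq:div0} and Lemma \ref{lem:fields},
\begin{equation}\label{eq:approx}
\E\|\dv\tilde Z-v\|_2^2=o(n).
\end{equation}
The fields $\tilde Z_k$ annihilate $y$. Hence, for every smooth compactly supported function $\phi$,
\[
\E\big\{\phi(y)\,\bar v_l\dv\tilde Z_k\big\}=\E\big\{\phi(y)\,\tilde Z_k\bar v_l\big\}.
\]
Both sides are integrals of $\phi$ against finite measures, so the identity holds for every bounded measurable $\phi$. Let $P(y)$ be a projector of rank at most $\epsilon d$. Take $\phi=P_{lk}$ and sum over $k$ and $l$. This gives
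\[
\big|\E\{v^*P\dv\tilde Z\}\big|=\Big|\E\sum_{k,l}P_{lk}\,\tilde Z_k\bar v_l\Big|\le\sqrt{\epsilon d}\ \E\big\|\tilde Z[\bar v]\big\|_F.
\]
The Jacobian of $v$ is tame. By (H2) and \eqref{eq:rec}, so is the matrix of coefficients of $\tilde Z$. Hence $\E\|\tilde Z[\bar v]\|_F=O(\sqrt n)$. Together with \eqref{eq:approx} and $\E\|v\|_2^2=O(n)$, this yields
\[
\E\|Pv\|_2^2\le C_t\sqrt\epsilon\,n+o(n),
\]
where $C_t$ and the error term depend neither on $P$ nor on $\epsilon$. By Lemma \ref{lem:fields}, $\E\|A^*f^t\|_2^2\le\Lambda\sum_j\kappa_j^t+o(n)$. Therefore,
\[
\frac dn\,\cR_n(\epsilon)\le2C_t\sqrt\epsilon+\frac{2\Lambda}n\sum_j\kappa^t_j+o(1).
\]
Average this inequality over $t<t_0$. Then let $n\to\infty$, $\epsilon\to0$ and $t_0\to\infty$, in this order. The theorem follows from Lemma \ref{lem:decay}.
\end{proof}

\section{Proof of Theorem \ref{th:upper}: Spectral Upper Bound}\label{sec:upper}

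We first record three properties of the weights. For some $c_0>0$ and all large $n$,
\begin{equation}\label{eq:weights}
0\le h_j\le\Lambda,\qquad B(\lambda h)=bh,\qquad\sum_jh_j\ge c_0n.
\end{equation}
The first two hold by construction. For the third, pick $b'\in(b,\beta_-)$. By \eqref{eq:beta}, there is $\eta>0$ such that the maximum of $v^\sT Bv-b\|v\|_2^2$ over $[0,1]^n$ is at least $(b'-b)\eta n$ for large $n$. At a maximizer $v$, the partial derivative in $v_j$ is non-negative whenever $v_j>0$. Hence $Bv\ge bv$, so $v$ is feasible for the linear program. Furthermore, $\one^\sT Bv\ge v^\sT Bv\ge(b'-b)\eta n$.

Fix $\gamma>0$ such that $\rho=(1+\gamma)(1+\sigma^2)b<b^2$, and let $M_t=(V\diag(T))^t\diag(h)$.

\begin{lemma}[Growth of Signal and Noise]\label{lem:growth}
There is a constant $C_0$, independent of $t$, such that for every fixed $t$,
\[
\E\{z^*M_tz\}=b^t\sum_jh_j+o(n),\qquad\E\|M_tz\|_2^2\le C_0b^{2t}n+o(n),\qquad\E\|M_t\|_F^2\le C_0\rho^tn+o(n).
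\]
\end{lemma}

\begin{proof}
For $\alpha\in\{0,1\}$, let $S^t=M_t(\alpha z+(1-\alpha)\omega)$ and $\mu^t=\alpha b^th$. Then
\begin{equation}\label{eq:S}
S^{t+1}=Vg^t+V\diag(\lambda\mu^t)z,\qquad\text{where}\quad g^t=TS^t-\lambda\mu^tz.
\end{equation}
By the symmetry $(x,\omega)\to e^{i\theta}(x,\omega)$, the vectors $S^t$, $g^t$ and $zS^t$ have mean zero. They are stable by Lemma \ref{lem:stable} and induction. The vector $T$ is centered.

We claim that $\bar\partial[S^t]$, $\partial^w[S^t]$ and $\partial[S^t]-W_t$ are finite sums of words, for a bounded matrix $W_t$ with diagonal $\mu^t$. This is true for $t=0$ with $W_0=\alpha\diag(h)K$. Assume it at time $t$, and drop the superscript. By Lemma \ref{lem:words}(a),
\begin{equation}\label{eq:selfS}
\partial_jS_j\approx\mu_j,\qquad\bar\partial_jS_j\approx0,\qquad\partial^w_j S_j\approx0.
\end{equation}
In particular, $\E\{\bar z_jS_j\}=\E\{\partial_jS_j\}\approx\mu_j$, so $\bar zS-\mu$ is centered. Differentiating $g$ gives
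\begin{equation}\label{eq:dg}
\begin{split}
\partial[g]&=\diag\big(\lambda(\bar zS-\mu)\big)K+\diag(T)\,\partial[S],\\
\bar\partial[g]&=\diag(\lambda zS)\bar K+\diag(T)\,\bar\partial[S],\\
\partial^w[g]&=\sigma\diag(\lambda S)+\diag(T)\,\partial^w[S].
\end{split}
\end{equation}
After multiplication by $V$ on the left, all three matrices are sums of words. Thus the claim holds at time $t+1$ with $W_{t+1}=V\diag(\lambda\mu^t)K$, whose diagonal is $B(\lambda\mu^t)=\mu^{t+1}$. Taking $\alpha=1$ proves the first statement of the lemma.

We now bound $\nu^t=\E|S^t|^2$. By \eqref{eq:selfS},
\[
g_j\approx\lambda_j\dv\big(z_jS_j\partial_j+\sigma S_j\partial_j^w\big).
\]
Only $\partial$ and $\partial^w$ appear here. The matrices $\partial[\bar g]$ and $\partial^w[\bar g]$ are the conjugates of the last two lines of \eqref{eq:dg}, so Lemma \ref{lem:var} applies and $\E|Vg|^2\approx B\,\E|g|^2$. Integrating by parts twice, and using \eqref{eq:selfS} and \eqref{eq:dg}, we also have
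\[
\E|g_j|^2\approx\lambda_j^2\,\E\big\{(|z_j|^2+\sigma^2)|S_j|^2\big\},\qquad\E\big\{(|z_j|^2-1)|S_j|^2\big\}=\E\big\{z_j\partial_j|S_j|^2\big\}\approx\mu_j^2.
\]
Hence $\E|g|^2\approx\lambda^2((1+\sigma^2)\nu+\mu^2)$. The second term of \eqref{eq:S} satisfies $\E|V\diag(\lambda\mu)z|^2\le\Lambda B(\lambda^2\mu^2)$. Since $\lambda^2\le\lambda$, we conclude that, up to a negligible vector,
\[
\nu^{t+1}\le(1+\gamma)(1+\sigma^2)B(\lambda\nu^t)+C_1B\big(\lambda(\mu^t)^2\big),\qquad C_1=1+\gamma+(1+1/\gamma)\Lambda.
\]
By \eqref{eq:weights}, it follows that $\nu^t\le U_th$ up to a negligible vector, where
\[
U_0=\Lambda,\qquad U_{t+1}=\rho U_t+\alpha C_1\Lambda b^{2t+1}.
\]
For $\alpha=1$ we get $U_t=O(b^{2t})$, because $\rho<b^2$. For $\alpha=0$ we get $U_t=\Lambda\rho^t$, and $\sum_j\nu^t_j=\E\|M_t\|_F^2$ because $\omega$ is independent of $M_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
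We have $\Phi_t=A^*M_tA$ and $\|(I-P)\Phi_t\|_{\rm op}\le\|\Phi_t\|_F/\sqrt{\epsilon d}$. Hence,
\[
|z^*M_tz|=|x^*\Phi_tx|\le\sqrt\Lambda\,\|Px\|_2\|M_tz\|_2+\frac{\Lambda\|M_t\|_F\|x\|_2^2}{\sqrt{\epsilon d}}.
\]
Take expectations and apply the Cauchy--Schwarz inequality. By Lemma \ref{lem:growth} and \eqref{eq:weights}, dividing by $b^tn$ gives
\[
c_0\le C_2\Big(\frac1d\E\|Px\|_2^2\Big)^{1/2}+\frac{C_2}{\sqrt\epsilon}\Big(\frac\rho{b^2}\Big)^{t/2}+o(1),
\]
where $C_2$ is independent of $t$ and $\epsilon$. For $t=\lceil C\log(2/\epsilon)\rceil$ with $C$ large enough, the second term is at most $c_0/2$. The theorem follows with $c=(c_0/2C_2)^2$.
\end{proof}

\section{Comparison with Message Passing Algorithms}\label{sec:amp}

The comments in this section are not used in the proofs. The iteration $\zeta^{t+1}=Vf(z,\zeta^t)$ depends on the unknown signal, so it is not an algorithm. However, it has the form of the error recursion of orthogonal approximate message passing \cite{MP17,RSF19}. The quantity $\kappa^t_jz_j+\zeta_j^t$ plays the role of the message received by the $j$-th measurement, and $\kappa_j^t$ is its signal-to-noise ratio. By \eqref{eq:action}, this message is almost constant along $X^t_j$. State evolution normally describes what one algorithm achieves. Here it starts from the full Fisher information of the data and decreases, and at every step it bounds what any estimator can achieve.

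Message passing only asks that the derivatives of the nonlinearity be centered. We impose the stronger condition that $f(z,\zeta)$ has mean zero for every fixed $\zeta$. This makes the correlations between different entries of $\zeta^t$ harmless, and it is the reason why we need no assumption on the powers of $K$.

The fact that $\Gamma(\kappa)<\kappa$ for \emph{all} $\kappa$, and not only near $0$, excludes a gap between the statistical and the spectral thresholds. This appears to be special to complex signals. For real Haar matrices, the replica computation of \cite{MLKZ20} places the algorithmic threshold of weak recovery at $\delta=3/2$, although noiseless recovery is information-theoretically possible for $\delta>1$.

\appendix

\section{Proof of Corollaries \ref{cor:lower}, \ref{cor:upper} and \ref{cor:tight}}\label{app:cor}

We first compare the two priors. Write the Gaussian signal as $x=\varrho x^\circ$, where $x^\circ$ is uniform on the sphere of radius $\sqrt d$. The factor $\varrho$ is independent of $x^\circ$, and $\varrho^2$ has mean $1$ and variance $1/d$. Consider the two laws of $(\varrho,x^\circ,y)$ obtained by generating $y$ from $x$ and from $x^\circ$. In either direction, their Kullback--Leibler divergence equals
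\[
\frac1{2\sigma^2}\,\E\big\{(\varrho^2-1)^2\big\}\sum_i\E|\<x^\circ,a_i\>|^4\le\frac n{d\sigma^2}.
\]
Hence, if an event has probability $\pi_1$ under one law and $\pi_2$ under the other, then
\begin{equation}\label{eq:contig}
\pi_1\log(1/\pi_2)\le\frac n{d\sigma^2}+\log2.
\end{equation}
We apply \eqref{eq:contig} to the events $\{\|P(y)x^\circ\|_2^2\ge\eta d\}$. Theorem \ref{th:lower} is equivalent to the statement that, for each $\eta>0$, their probability vanishes uniformly in $P$ as $n\to\infty$ and then $\epsilon\to0$. Theorem \ref{th:upper} is equivalent to the statement that, for some $\eta>0$, it stays above a constant independent of $\epsilon$. Both statements transfer to the uniform prior.

\begin{proof}[Proof of Corollary \ref{cor:lower}]
To rule out \eqref{eq:weak}, let $P(y)$ project onto $\hat x(y)$. For the uniform prior, let $\Sigma_y=\E\{xx^*\mid y\}$, so that the normalized error equals $1-\E\|\Sigma_y\|_F^2/d^2$. As $\tr\Sigma_y=d$, we have $\|\Sigma_y\|_F^2\le d\|\Sigma_y\|_{\rm op}$. Letting $P(y)$ project onto a top eigenvector of $\Sigma_y$ shows that $\E\|\Sigma_y\|_{\rm op}=o(d)$.
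\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
Let $(a_i',y_i')_{i\le n'}$ be the additional measurements, and let $P$ be the projector of Theorem \ref{th:upper}, with $\epsilon<\epsilon'$. Let $\hat x$ be a unit top eigenvector, on the range of $P$, of the matrix
\[
\Psi=\frac d{n'}\sum_{i=1}^{n'}\tanh(y_i')\,Pa_i'(a_i')^*P.
\]
Conditionally on $(x,y)$, its mean is $\theta_0P+\theta_1Pxx^*P/\|x\|_2^2$ for a scalar $\theta_0$, where
\[
\theta_1={\rm Cov}\Big(\tanh\big(\|x\|_2^2|G|^2/d+\sigma w'\big),\ |G|^2\Big),
\]
with $G\sim\CN(0,1)$ and $w'$ an independent standard normal variable. Since $\tanh$ is increasing, $\theta_1$ converges in probability to a positive constant. By Bernstein's inequality and a covering argument in the range of $P$, the difference $E$ between $\Psi$ and its conditional mean satisfies $\E\|E\|_{\rm op}=O(\sqrt{\epsilon/\epsilon'})$. Comparing the quadratic form of $\Psi$ at $\hat x$ and at $Px/\|Px\|_2$, we obtain
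\[
\frac{|\<\hat x,x\>|^2}{\|x\|_2^2}\ge\frac{\|Px\|_2^2}{\|x\|_2^2}-\frac{2\|E\|_{\rm op}}{\theta_1}.
\]
The claim follows by taking $\epsilon/\epsilon'$ to be a small enough constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
The matrix $K$ has trace $n$ and rank at most $d$. Hence $\one^\sT B\one=\tr K^2-n\ge n^2/d-n$, which gives $\beta_-\ge\delta-1$. For a tight frame, $K^2=(n/d)K$, so all row sums of $B$ equal $n/d-1$.
\end{proof}

\end{document}
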